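# The Bit Complexity of Distributed Stochastic Variational Inequalities and the Optimality of Layer-wise Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization is the standard way to reduce communication when $K$ nodes solve a stochastic variational inequality (VI) in parallel. We determine how many bits this task requires. Consider an $L$-Lipschitz monotone operator in high dimension $d$, with noise variance $\sigma^2$ and a solution within distance $D$. With $T$ oracle calls per node and $B$ bits in total, the minimax gap is
$$\Theta\left(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{KT}}+\min\left\{\frac{\sigma D}{\sqrt T},\ \Big(\frac{LD^4\sigma^2d}{BT}\Big)^{1/3}\right\}\right).$$
Thus an $S$-fold speedup at accuracy $\varepsilon$ costs $\Theta(S\,d\,LD^2/\varepsilon)$ bits. The lower bound holds for all randomized interactive protocols and loses no logarithmic factors. When the noise varies across layers and a constant number of bits per coordinate per iteration is available in total, an explicit layer-wise quantizer is optimal among all protocols. We also treat strongly monotone operators and limited rounds of communication.

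## 1 Introduction

Data-parallel training shortens computation at the price of communication, and unbiased quantization is a standard way to lower that price (Alistarh et al., 2017). For equilibrium problems modeled as monotone VIs, Ramezani-Kebrya et al. (2023) quantized the extragradient method. Nguyen et al. (2025) introduced Quantized Optimistic Dual Averaging (QODA), in which each layer of the model has its own quantizer.

The evidence that such methods are optimal concerns one resource at a time. Their convergence rate is compared with the statistical limit $1/\sqrt{KT}$. Their message length is compared with bounds of roughly $d$ bits per node for the *entire run* (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021). Neither comparison shows that repeated communication is needed. All nodes sample the same operator, so each could solve the problem alone given enough time. For affine operators, a single final averaging step can already give a linear speedup.

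We ask how many bits a given speedup requires when the algorithm is unrestricted, and how these bits should be divided among layers.

### 1.1 Summary of Contributions

- **A tight joint communication and convergence bound.** We find the optimal trade-off between accuracy, parallel time, nodes and bits for monotone VIs (Theorems 5.1 and 5.2, Corollary 5.3). The lower bound allows unbounded memory and computation. It covers error feedback, biased compression, sketching, local steps and adaptive participation.
- **Optimality of layer-wise quantization.** The layers enter the complexity through a single convex allocation problem. Its solution specifies both an optimal quantizer and a hardest instance.
- **Strong monotonicity and limited rounds.** With condition number $\kappa$, an $S$-fold speedup requires $\Omega(Sd\kappa)$ bits (Theorem 6.1). With unlimited messages but few rounds, the better of minibatching and using one node is optimal up to a factor $\log K$ (Theorem 6.2).

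### 1.2 Related Works

The closest time–communication trade-offs concern nonconvex minimization. Tyurin et al. (2024) and Tyurin (2025) prove them for zero-respecting algorithms with random sparsifiers. Our upper bound follows their principle of batching before compressing. Huang et al. (2022) and He et al. (2023) prove lower bounds in which an adversary chooses the compressor. These results do not constrain an algorithm that designs its own messages.

Unrestricted bit lower bounds are known for Gaussian mean estimation (Braverman et al., 2016; Barnes et al., 2020). They are also known for optimization when each stochastic gradient is encoded separately (Mayekar & Tyagi, 2020; Kim, 2026). The hard instances there are single estimation problems, which nodes with memory can solve by sending about one vector each.

Woodworth et al. (2021) settled the round complexity of smooth convex stochastic minimization up to logarithms. For VIs, Dvinskikh et al. (2026) study intermittent communication for affine operators, and Novoselov et al. (2026) study relaxed variance assumptions. Beznosikov et al. (2022) give compressed methods for heterogeneous VIs. Arjevani & Shamir (2015) and Luo et al. (2026) prove round lower bounds under span assumptions. To our knowledge, no earlier bit lower bound for arbitrary protocols in our setting grows with the iteration complexity $LD^2/\varepsilon$.

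Our proofs use several known ideas. Hidden chains of random directions with small offsets go back to Nemirovski (1994); see also Woodworth & Srebro (2016). Along its chain, our operator resembles the shift operators used for fixed-point lower bounds (Park & Ryu, 2022). We adapt the integration by parts behind the van Trees inequality (Gill & Levit, 1995) and the bound on Fisher information by message length (Barnes et al., 2020). We also use the method of mixtures (de la Peña et al., 2004). The new ingredients are a monotone operator that hides its chain from inaccurate queries, and a bound on how fast information travels along that chain.

**Paper organization:** Section 2 gives the model, Section 3 the allocation problem and Section 4 the algorithm. Sections 5 and 6 state the results, which are proved in the appendices.

## 2 Preliminaries

### 2.1 Common Notations

Vector norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. The space $\mathbb R^d$ is split into $M$ layers of dimensions $d_1,\dots,d_M$, with $d_{\min}=\min_m d_m$. The $m$-th layer of $x$ is $x^{(m)}$.

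### 2.2 Variational Inequalities

**Assumption 2.1.** The operator $A:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and monotone, that is, $\langle A(x)-A(x'),x-x'\rangle\ge0$. It has a zero $x^\star$ with $\|x^\star\|\le D$.

Accuracy is measured by the restricted gap
$$\operatorname{Gap}(x)=\sup_{\|u\|\le D}\langle A(u),x-u\rangle\ \ge 0 .$$
For a target gap $\varepsilon$ we put $N=LD^2/\varepsilon$.

### 2.3 Noise Model

**Assumption 2.2.** A query at $x$ returns $A(x)+U$. Given the past, the errors of simultaneous queries are independent, with $\mathbb EU=0$ and $\mathbb E\|U^{(m)}\|^2\le\sigma_m^2$.

We take $\sigma_m>0$ and write $\sigma^2=\sum_m\sigma_m^2$. The case $M=1$ is the usual absolute noise model.

### 2.4 Protocols

There are $K$ nodes with public and private randomness. Each of $T$ steps consists of a communication phase followed by one query per node. After a final phase, node 1 outputs a point.

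In a phase, nodes write bits on a shared board. The board and the public randomness determine who writes next and when the phase ends. A node's bits and queries are arbitrary measurable functions of the board, its randomness and all its earlier answers. Reading the board is free, so parameter-server and point-to-point algorithms are included.

A *$(T,B)$-protocol* writes at most $B$ bits in expectation on every instance. It *has accuracy $\varepsilon$* if its expected gap is at most $\varepsilon$ on every instance satisfying Assumptions 2.1 and 2.2.

## 3 Layer-wise Bit Allocation

Suppose that $K_m$ nodes report layer $m$, each with $O(1)$ bits per coordinate. Averaging their reports leaves variance of order $\sum_m\sigma_m^2/K_m$. For a budget $\beta\ge0$, define the *effective variance*
$$\sigma_\star^2(\beta)=\min\Big\{\sum_m\frac{\sigma_m^2}{K_m}\ :\ K_m\in[1,K],\ \ \sum_m(K_m-1)d_m\le\beta\Big\}.\tag{1}$$
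This is a capped form of the allocation of Neyman (1934). It is nonincreasing in $\beta$, and for $M=1$ it equals $\sigma^2/\min\{K,1+\beta/d\}$.

**Lemma 3.1.**

(a) For $a\ge1$, we have $\sigma_\star^2(a\max\{\beta,d_{\min}\})\ge\sigma_\star^2(\beta)/(a+1)$.

(b) Let $(K_m^\star)$ solve (1), and put $w_m=\sigma_m^2/(K_m^\star\sigma_\star^2(\beta))$. Then $\sum_mw_m=1$, and every feasible $(K_m)$ satisfies
$$\sum_m\frac{w_m^2K_m}{\sigma_m^2}\le\frac1{\sigma_\star^2(\beta)}.$$

*Proof.* (a) Let $(K_m)$ be feasible for the larger budget. If $\beta\ge d_{\min}$, the allocation $1+(K_m-1)/a\ge K_m/a$ is feasible for $\beta$. Otherwise all $K_m\le a+1$, and we use the all-ones allocation.

(b) First-order optimality gives $\sum_m\sigma_m^2K_m/(K_m^\star)^2\le\sigma_\star^2(\beta)$. Divide by $\sigma_\star^4(\beta)$. ∎

*Remark 3.2.* When the constraints $K_m\in[1,K]$ are inactive,
$$\sigma_\star^2(\beta)=\frac{(\sum_m\sigma_m\sqrt{d_m})^2}{\beta+d}.$$
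A uniform allocation gives $\sigma^2d/(\beta+d)$. The ratio is unbounded. For two layers, where a fraction $q$ of the coordinates carries a fraction $1-q$ of the variance, it equals $1/(4q(1-q))$.

## 4 Batched Quantized Optimistic Dual Averaging

We combine the optimistic update of Popov (1980), in the dual averaging form used by QODA, with batching and the allocation (1). Let $K_m=\lceil K_m^\star\rceil$ and $\Phi=\sum_mK_md_m$, so that $d\le\Phi\le2(d+\beta)$. Given a number of rounds $R\ge2$ and a noise target $\nu$, set
$$\gamma=\frac1{6L},\qquad\tau=\Big\lceil\frac{2\sigma_\star^2(\beta)}{\nu^2}\Big\rceil,\qquad\Delta_m^2=\frac{\sigma_m^2}{\tau d_m}+\frac{\nu^2K_m^2}{\Phi}.$$

**Algorithm 1.** Start with $X_1=0$ and $\hat g_0=0$. For $s=1,\dots,R$:

1. Set $X_{s+1/2}=X_s-\gamma\hat g_{s-1}$. Each node averages $\tau$ answers at this point.
2. For each $m$, nodes $1,\dots,K_m$ quantize layer $m$ of their averages. Each coordinate is rounded independently and without bias to an adjacent point of $\Delta_m\mathbb Z$. The resulting integers are written in unary, with a sign bit.
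3. Let $\hat g_s^{(m)}$ be the mean of these $K_m$ reports, and set $X_{s+1}=X_1-\gamma\sum_{s'\le s}\hat g_{s'}$.

Output $\bar X=\frac1R\sum_sX_{s+1/2}$.

## 5 Theoretical Guarantees

### 5.1 Joint Communication and Convergence Bounds

**Theorem 5.1 (Lower Bound for All Protocols).** Let $N=LD^2/\varepsilon\ge C$, and suppose that
$$d_{\min}\ge CN^2\big(N+\log(KT)\big),\qquad d_{\min}^2\ge CN^2K\,\sigma_\star^2(B/N)\max_m\frac{d_m}{\sigma_m^2}.\tag{Dim}$$
Then every $(T,B)$-protocol with accuracy $\varepsilon$ satisfies
$$T\ge c\Big(N+\frac{D^2\,\sigma_\star^2(B/N)}{\varepsilon^2}\Big).$$
This holds even if the operator is known to be bounded and co-coercive and the noise is additive Gaussian.

For $M=1$, condition (Dim) follows from $d\ge CN^2(N+K+\log T)$. For general $M$, it holds once all layers are widened by a large enough common factor. The proof is in Appendices A–C.

**Theorem 5.2 (Matching Upper Bound).** Let $N\ge1$ and $\beta\ge0$. Algorithm 1 with $R=\lceil8N\rceil$ and $\nu^2=L\varepsilon/2$ has accuracy $\varepsilon$, with
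$$T\lesssim N+\frac{D^2\sigma_\star^2(\beta)}{\varepsilon^2},\qquad B\lesssim N(d+\beta).$$

The proof is in Appendix D. For a budget $B\ge CNd$, take $\beta=cB/N$. By Lemma 3.1(a), the two theorems then match for every layer profile satisfying (Dim). For $M=1$ they match at all budgets.

**Corollary 5.3 (Minimax Rate).** Let $M=1$ and
$$\varepsilon_0=\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{KT}}+\min\left\{\frac{\sigma D}{\sqrt T},\ \Big(\frac{LD^4\sigma^2d}{BT}\Big)^{1/3}\right\}.$$
Suppose $N_0=LD^2/\varepsilon_0\ge1$ and $d\ge CN_0^2(N_0+K+\log T)$. Then the best accuracy of a $(T,B)$-protocol is $\Theta(\varepsilon_0)$.

*Remark 5.4 (The price of speedup).* One node needs about $\sigma^2D^2/\varepsilon^2$ steps when noise dominates, so the speedup is $S=\sigma^2D^2/(\varepsilon^2T)$. Let $M=1$, $N\ge C$, $T\ge CN$ and $C\le S\le K/C$. In the dimension range above, the optimal number of bits is $\Theta(SdN)$. Linear speedup therefore costs
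$$\Theta\Big(d\,\frac{LD}{\sigma}\sqrt{KT}\Big)\ \text{ bits per node.}$$
For comparison, earlier lower bounds are about $d$ bits per node, and sending a dense quantized vector after every query costs $\Theta(dT)$.

### 5.2 Overview of the Lower Bound

Standard stochastic chains reveal the next direction through a rare sample. Such instances are cheap in bits, because only the node that sees the sample has to speak. We use Gaussian noise instead, so that each direction must be estimated jointly.

Our operator hides directions $v_1,\dots,v_n$, with $n\asymp N$. The signal that a query receives about $v_j$ is at most a constant times its normalized correlation with $v_{j-1}$ or $v_j$. In particular, scaling up a poor estimate does not amplify the signal.

Partial knowledge does leak along the chain, so the problem does not split into independent stages. We derive a linear recursion for the correlations over time. When time and bits are scarce, the recursion shows that they stay exponentially small at the end of the chain.

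## 6 Strong Monotonicity and Intermittent Communication

**Theorem 6.1 (Strongly Monotone Operators).** Restrict Assumption 2.1 to $\mu$-strongly monotone operators, and let $\kappa=L/\mu\ge C$. Require $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon$ of the output $\hat x$, where $\varepsilon\le cD^2$. If (Dim) holds with $\kappa$ in place of $N$, every $(T,B)$-protocol needs
$$T\gtrsim\kappa+\frac{\sigma_\star^2(B/\kappa)}{\mu^2\varepsilon}.$$
Conversely, for every $\beta\ge0$, restarting Algorithm 1 achieves
$$T\lesssim\kappa\log\frac{D^2}\varepsilon+\frac{\sigma_\star^2(\beta)}{\mu^2\varepsilon},\qquad B\lesssim\kappa\Big(\beta+d\log\frac{D^2}\varepsilon\Big).$$

**Theorem 6.2 (Limited Rounds).** Let $M=1$, $N\ge C\log(2K)$ and $d\ge CN^2(N+K+\log T)$. Suppose a protocol has accuracy $\varepsilon$ and at most $R$ nonempty communication phases, of any finite length. Then
$$R\ge\frac{cN}{\log(2K)}\qquad\text{or}\qquad T\ge\frac{c\,\sigma^2D^2}{\varepsilon^2\log(2K)}.$$

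Up to the logarithm, a protocol must use as many rounds as Algorithm 1 or as much time as a single node. This is the analogue for monotone VIs of the dichotomy of Woodworth et al. (2021).

## 7 Conclusion and Future Directions

We determined the number of bits needed to parallelize stochastic monotone VIs in high dimension. Batched optimistic dual averaging with a layer-wise allocation attains it.

Several cases remain open. We do not show that our hard operator comes from a convex–concave function, so that subclass may be cheaper. For $M>1$ and $B\ll Nd$, the lower bound holds but we have no matching algorithm. We have not optimized (Dim) or treated relative noise. Finally, Algorithm 1 uses the problem parameters, whereas QODA adapts its step sizes.

## Impact Statement

This work is theoretical. It identifies limits on communication in distributed learning and involves no data or deployed systems.

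## References

- Alistarh, Grubic, Li, Tomioka, Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Arjevani, Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- Beznosikov, Richtárik, Diskin, Ryabinin, Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS, 2022.
- Braverman, Garg, Ma, Nguyen, Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- de la Peña, Klass, Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab., 2004.
- Dvinskikh, Novoselov, Gasnikov. Federated affine variational inequalities: exact averaging and complexity limits. arXiv:2611.02598, 2026.
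- Gill, Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- He, Huang, Chen, Yin, Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.
- Korhonen, Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- Luo, Rodomanov, Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- Mayekar, Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032, 2020.
- Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
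- Neyman. On the two different aspects of the representative method. J. R. Stat. Soc., 1934.
- Nguyen, Markov, Wu, Ramezani-Kebrya, Antonakopoulos, Alistarh, Cevher. Layer-wise quantization for quantized optimistic dual averaging. ICML, 2025.
- Novoselov, Dorn, Dvinskikh, Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.
- Park, Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.
- Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes, 1980.
- Ramezani-Kebrya, Antonakopoulos, Krawczuk, Deschenaux, Cevher. Distributed extra-gradient with optimal complexity and communication guarantees. ICLR, 2023.
- Tsitsiklis, Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
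- Tyurin, Pozzi, Ilin, Richtárik. Shadowheart SGD. arXiv:2402.04785, 2024.
- Woodworth, Bullins, Shamir, Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A The Hard Operator

Fix an even $n\ge64$, and set $\vartheta=1/(10n)$ and $\delta=\vartheta/20$. Let $V=(v_1,\dots,v_n)$ have orthonormal columns. For $x\in\mathbb R^d$ write
$$z=V^\top x,\qquad x_\perp=x-Vz,\qquad r=\|x_\perp\|,\qquad\rho_j(x)=\frac{|z_j|}{\sqrt{z_j^2+r^2}},$$
with $0/0=0$. Let $\operatorname{dist}(x)\ge r$ be the distance from $x$ to the cube $V[0,1]^n$.

### A.1 Construction

Define
$$\varphi(x)=\min_{y\in[0,1]^n}\Big\{\sqrt{1+\|x-Vy\|^2}-1+\vartheta\sum_jy_j\Big\}.$$
This is an infimal convolution of a smooth convex function with a convex function, so it is convex and differentiable. Let $y$ be the unique minimizer and $h=\sqrt{1+\|x-Vy\|^2}$. The optimality conditions give
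$$\nabla\varphi(x)=\frac{x-Vy}{h},\qquad y_j=\min\{1,(z_j-\vartheta h)_+\}.\tag{2}$$
Also $\varphi\ge\operatorname{dist}-1$ everywhere, and $\varphi\le1/10$ on the cube.

Primes denote quantities at a second point $x'$. We claim that
$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le\frac{2\|x-x'\|}{h+h'}.\tag{3}$$
Put $g=\nabla\varphi(x)$. Optimality of $y$ and $y'$ gives $\langle g-g',V(y-y')\rangle\ge0$. Hence
$$\langle g-g',x-x'\rangle\ge\langle g-g',hg-h'g'\rangle=\tfrac{h+h'}2\|g-g'\|^2+\tfrac{h-h'}2\big(\|g\|^2-\|g'\|^2\big).$$
The last term is nonnegative because $\|g\|^2=1-h^{-2}$. This proves (3).

Now take the ordered list of convex functions
$$f_0=2\varphi-\tfrac15,\qquad f_j=1-z_j-j\vartheta\quad(1\le j\le n),\qquad f_{n+1}=1 .$$
Form their running maximum, started one unit below the overall maximum:
$$F_{-1}=\max_if_i-1,\qquad F_i=\max\{F_{i-1},f_i\},\qquad p_i=F_i-F_{i-1}.$$
Then $p=(p_0,\dots,p_{n+1})$ is a probability vector. The hard operator is
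$$A_V(x)=\sum_ip_i\nabla f_i(x)=2p_0\nabla\varphi(x)-\sum_{j=1}^np_jv_j .$$
For $i\ge1$ we have $f_i\le1+\operatorname{dist}$, while $f_0\ge2\operatorname{dist}-11/5$. Therefore
$$\operatorname{dist}(x)>4\quad\Longrightarrow\quad f_0>\max_{i\ge1}f_i,\quad p_0=1,\quad A_V(x)=2\nabla\varphi(x).\tag{4}$$

### A.2 Monotonicity and the Gap

**Lemma A.1.** We have $\|A_V\|\le2$, $A_V(V\mathbf 1)=0$, and
$$\|A_V(x)-A_V(x')\|^2\le14\,\langle A_V(x)-A_V(x'),x-x'\rangle .$$
In particular, $A_V$ is co-coercive, monotone and $14$-Lipschitz.

*Proof.* The norm bound is immediate. At $V\mathbf 1$ we have $f_i\le0$ for $i\le n$, so $p_{n+1}=1$ and $A_V=0$.

Always $f_i\le F_i$, with equality when $p_i>0$. Therefore
$$\langle p-p',f-f'\rangle\ge\sum_{i=0}^{n+1}(p_i-p_i')(F_i-F_i')=\tfrac12\|p-p'\|^2 .$$
The equality follows by telescoping, because $F_{n+1}-F'_{n+1}=F_{-1}-F'_{-1}$.

Let $\xi=\|\nabla f_0(x)-\nabla f_0(x')\|$. All $f_i$ are convex, and $f_0$ is $2$-smooth by (3). Thus
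$$\langle A_V(x)-A_V(x'),x-x'\rangle\ge\langle p-p',f-f'\rangle+\tfrac14p_0\xi^2\ge\tfrac12\|p-p'\|^2+\tfrac14(p_0\xi)^2 .$$
On the other hand, $\|A_V(x)-A_V(x')\|\le\sqrt5\,\|p-p'\|+p_0\xi$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** Take the gap of $A_V$ over the ball of radius $\sqrt{n+25}$. If $\operatorname{Gap}(x)\le1/10$, then $z_j\ge1/4$ and $\rho_j(x)\ge\delta$ for every $j$.

*Proof.* At $u=V\mathbf 1-v_j/2$ we have $A_V(u)=-(\frac12-j\vartheta)v_j$. Hence $(\frac12-j\vartheta)(\frac12-z_j)\le\frac1{10}$, which gives $z_j\ge1/4$.

If $r>5$, take $u=V\mathbf 1+5x_\perp/r$. By (4), $A_V(u)=2\nabla\varphi(u)$. By (2), $\langle\nabla\varphi(u),v_j\rangle\in[0,\vartheta]$. The value of $h$ at $u$ satisfies $h^2\le26+n\vartheta^2h^2$, so $h\le6$. It follows that
$$\tfrac1{10}\ge\langle A_V(u),x-u\rangle\ge2\big(\tfrac56(r-5)-\tfrac1{10}\big).$$
So $r\le6$ in all cases, and $\rho_j\ge1/25\ge\delta$. ∎

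### A.3 Dependence on One Direction

Given positive weights $w_m$ with sum one, we draw $V$ as follows. In each layer $m$, independently choose a uniformly random orthonormal $n$-frame and multiply it by $\sqrt{w_m}$. Concatenating the layers gives orthonormal $v_1,\dots,v_n$.

Given the other columns $V_{-j}$, the vector $v_j$ is uniform on a product $\mathcal S$ of spheres with radii $\sqrt{w_m}$ and dimensions $d_m-n$. Let $\hat x$ be the normalized projection of $x$ onto the orthogonal complement of $V_{-j}$, or zero if that projection vanishes. Then $\hat x$ does not depend on $v_j$, and
$$\rho_j(x)=|\langle\hat x,v_j\rangle|.$$
For $j\ge2$, let $s_j(x)=\max\{\rho_{j-1},\rho_j\}$ if this maximum is at least $\delta$, and $s_j(x)=0$ otherwise.

**Lemma A.3.** Let $j\ge2$.

(a) There is an operator $A_{V_{-j}}$, depending only on $V_{-j}$, such that $A_V(x)=A_{V_{-j}}(x)$ whenever $s_j(x)=0$.

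(b) For fixed $x$ and $V_{-j}$, the map $v_j\mapsto A_V(x)$ is $C$-Lipschitz on $\mathcal S$. For almost every $v_j$, its derivative on the tangent space is $b_j(x)\,\mathrm{Id}+\mathsf R_j(x)$, where
$$|b_j(x)|\le14\,s_j(x),\qquad\|\mathsf R_j(x)\|_F\le Cn\,s_j(x).$$

*Proof.* (a) Define $A_{V_{-j}}$ by forcing $y_j=0$ in $\varphi$ and deleting $f_j$ from the list. If $s_j=0$, then $|z_{j-1}|,|z_j|\le2\delta r<\vartheta h$. By (2), $y_j=0$, so $\varphi$ and $\nabla\varphi$ are unchanged.

If $\operatorname{dist}>4$, then $f_j<f_0$. Otherwise $r\le4$ and $f_j-f_{j-1}\le16\delta-\vartheta<0$. In both cases $p_j=0$, and deleting $f_j$ changes no other $p_i$.

(b) We can write
$$A_V(x)=\frac{2p_0}h\,x+\sum_lb_lv_l,\qquad b_l=-p_l-\frac{2p_0y_l}h .$$
All scalar coefficients here depend only on $z$ and $\|x\|$.

*Size of $b_j$.* Checking the cases $|z_l|\le1$ and $|z_l|>1$ gives $\min\{1,|z_l|\}\le\rho_l\sqrt{1+r^2}$. Hence $y_j/h\le\rho_j$. If $p_j>0$, then $r\le4$ and
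$$p_j\le\min\{1,(f_j-f_{j-1})_+\}\le\sqrt{17}\,(\rho_{j-1}+\rho_j).$$
By the proof of (a), $b_j=0$ when $s_j=0$. So $|b_j|\le14s_j$.

*Lipschitz bound.* By Lemma A.1, (3) and (4), the local Lipschitz constant of $A_V$ at a point $x'$ is at most $C/(1+\operatorname{dist}(x'))$. Move $v_j$ at unit speed by plane rotations $O_t$ that fix $V_{-j}$. Then $A_{O_tV}(x)=O_tA_V(x')$, where $x'=O_t^\top x$. The point $x'$ moves at speed at most $(z_j'^2+r'^2)^{1/2}\le1+\operatorname{dist}(x')$. Since $\|A_V\|\le2$, the value $A_{O_tV}(x)$ moves at speed at most $C$.

*The remainder.* On a level set of $v_j\mapsto\langle x,v_j\rangle$, our map equals a constant vector plus $b_jv_j$, with $b_j$ constant. Either this linear function is constant on $\mathcal S$, or its critical points form a null set. So almost everywhere $\mathsf R_j$ vanishes on a hyperplane of the tangent space. It has rank at most one, and thus $\|\mathsf R_j\|_F\le C$.

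By (a), the map is constant on $\{s_j=0\}$, so its derivative vanishes almost everywhere on that set. Elsewhere $s_j\ge\delta=1/(200n)$. ∎

## B Propagation of Information

In this appendix the protocol is deterministic. The oracle returns $A_V(x)+\Sigma^{1/2}Z$, where $Z$ is a fresh standard Gaussian vector and $\Sigma$ equals $(\sigma_m^2/d_m)I$ on layer $m$. Let $J$ be the total number of queries, and assume
$$d_{\min}\ge Cn^2(n+\log J).\tag{5}$$
We say that the protocol *advances* if some query has $\rho_j\ge\delta$ for some $j>n/2$.

### B.1 One Direction per Step

**Lemma B.1.** A protocol with at most $n/2$ steps advances with probability at most $1/10$.

*Proof.* Let $t_j$ be the first step containing a query with $\rho_j\ge\delta$. For $j\ge2$, run the protocol a second time with $A_{V_{-j}}$ and the same noise. By Lemma A.3(a), both runs make the same queries through step $\min\{t_{j-1},t_j\}$.

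Given $V_{-j}$, the second run is independent of $v_j$. For fixed $\hat x$, the variable $\langle\hat x,v_j\rangle$ is a sum of independent linear functions on spheres. It is sub-Gaussian with variance proxy $2/d_{\min}$. Thus
$$\mathbb P(t_j\le t_{j-1},\ t_j<\infty)\le2J\exp(-\delta^2d_{\min}/4).$$
By (5) and a union bound, with probability at least $9/10$ we have $t_j\ge j$ for all $j$. ∎

### B.2 The Main Recursion

Suppose the protocol consists of $H$ epochs of $\tau$ steps each, so that $J=KH\tau$. We consider two types of protocol, each with a sequence $(g_l)_{l\ge1}$.

- **Type B.** Each epoch writes at most $\beta$ bits, where $\beta\ge d_{\min}$. The weights $w_m$ are those of Lemma 3.1(b), and $g_l=l/\sigma_\star^2(\beta)$.
- **Type R.** Here $M=1$, and each epoch communicates only before its first queries. We set $g_1=1/\sigma^2$ and $g_l=K/\sigma^2$ for $l\ge2$.

In both cases assume
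$$g_1d_{\min}^2\ge n^2K\|\Sigma^{-1}\|.\tag{6}$$
Define $\psi_j(e)\in[0,1]$ by
$$\psi_j(e)^2=\mathbb E\max_x\ \rho_j(x)^2\,\mathbb 1\{\rho_j(x)\ge\delta\},$$
where $x$ ranges over the queries of all nodes in epochs $1,\dots,e$.

**Lemma B.2.** For $j\ge2$ and $e\le H$,
$$\psi_j(e)\le2^{-n}+C\sum_{e'\le e}\sqrt{\tau g_{e-e'+1}}\ \big(\psi_{j-1}(e')+\psi_j(e')+2^{-n}\big).$$

*Proof.* Write $v=v_j$. Let $x_i$ be the queries in epochs $1,\dots,e$, let $G$ be the table of their answers, and let $\Pi$ be the board at the end of epoch $e$. The queries and the board are functions of $G$. Given $V$, the density $\mathsf p_v(G)$ is a product of Gaussian densities with means $A_V(x_i)$.

For a fixed board $\pi$, the event $\{\Pi=\pi\}$ is a product set over the nodes. On this event, each node's queries depend only on its own answers. Hence
$$\text{given }(V,\Pi),\text{ the answers of different nodes are independent.}\tag{7}$$

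**Step 1: a soft maximum.** Put $\lambda=2/d_{\min}$, $\theta=1/(4\lambda)$, $c_i=\langle\hat x_i,v\rangle$ and $\rho=\max_i|c_i|$. Define
$$q_i=\frac{\exp(\theta c_i^2)}{\exp(\theta\delta^2)+\sum_{i'}\exp(\theta c_{i'}^2)},\qquad P=\sum_iq_i,\qquad u=\sum_iq_ic_i\hat x_i,\qquad a=\mathbb E[P\rho^2].$$
If $\rho\ge\delta$, then $P\ge1/2$, so $\psi_j(e)^2\le2a$. Also $\|u\|\le P\rho$ and $\mathbb E(P\rho)^2\le a$. The distribution $(q_i/P)$ has entropy at most $\log J$, which gives
$$\langle u,v\rangle=\sum_iq_ic_i^2\ge P(\rho^2-4\lambda\log J).\tag{8}$$

**Step 2: integration by parts.** Let $\mathsf T$ be the projection onto the tangent space of $\mathcal S$ at $v$. Let $\Lambda$ act on layer $m$ as multiplication by $w_m/(d_m-n)\le\lambda$. The matrices $\mathsf T,\Lambda,\Sigma$ commute. The divergence theorem on each sphere gives
$$\int_{\mathcal S}\langle\mathsf F,v\rangle=\int_{\mathcal S}\operatorname{tr}(\Lambda\mathsf T\,D\mathsf F)$$
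for Lipschitz vector fields $\mathsf F$. Apply this to $\mathsf F=\mathsf p_v(G)\,u$ with $G$ and $V_{-j}$ fixed, and then integrate over them. Fubini's theorem applies because the Gaussian means are bounded and uniformly Lipschitz in $v$. We obtain
$$\mathbb E\langle u,v\rangle=\mathbb E\operatorname{tr}(\Lambda\mathsf T\,Du)+\mathcal I,\qquad\mathcal I=\mathbb E\langle u,\Lambda\nabla_{\mathcal S}\log\mathsf p_v(G)\rangle .$$
Direct differentiation gives
$$Du=\sum_iq_i(1+2\theta c_i^2)\hat x_i\hat x_i^\top-2\theta uu^\top .$$
So the trace is at most $\lambda P+\langle u,v\rangle/2$. Together with (8) and (5),
$$a\le(2\lambda+4\lambda\log J)\,\mathbb EP+2\mathcal I\le\tfrac{\delta^2}4\mathbb EP+2\mathcal I .$$
If $\rho^2\ge\delta^2/2$, then $\delta^2P/4\le P\rho^2/2$. Otherwise $P\le J\exp(-\theta\delta^2/2)\le4^{-n-1}$, by (5). Therefore
$$a\le\tfrac12\,4^{-n}+4\mathcal I.\tag{9}$$

**Step 3: splitting the score.** Let $Z_i$ be the standardized noise of query $i$. By Lemma A.3(b), almost surely
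$$\nabla_{\mathcal S}\log\mathsf p_v(G)=\sum_i\big(b_j(x_i)\mathsf T+\mathsf R_j(x_i)^\top\big)\Sigma^{-1/2}Z_i .$$
Fix an epoch $e'\le e$ and put $l=e-e'+1$. Let $\mathcal I_{e'}$ be the part of $\mathcal I$ that comes from the queries of this epoch. Define
$$Q=196\,\tau\max\Big\{\exp(-d_{\min}),\ \max_{i\text{ in epoch }e'}s_j(x_i)^2\Big\}.$$
Then
$$\mathbb EQ\lesssim\tau\big(\psi_{j-1}(e')+\psi_j(e')+2^{-n}\big)^2 .$$
By (9), the lemma follows once we prove
$$\mathcal I_{e'}\lesssim\sqrt{a\,g_l\,\mathbb EQ}.\tag{10}$$

Given $V$, the remainder terms are orthogonal martingale increments. Summing over epoch $e'$ and using (6),
$$\mathbb E\Big\|\Lambda\sum_i\mathsf R_j(x_i)^\top\Sigma^{-1/2}Z_i\Big\|^2\lesssim\lambda^2\|\Sigma^{-1}\|Kn^2\,\mathbb EQ\lesssim g_1\mathbb EQ .$$
By Cauchy–Schwarz, their contribution satisfies (10).

For the main terms, let $W_k=\sum_ib_j(x_i)Z_i$, summed over the queries of node $k$ in epoch $e'$. The corresponding sum of $b_j(x_i)^2$ is at most $Q$. Put $\bar W_k=\mathbb E[W_k\mid V,\Pi]$ and $\Gamma=\Lambda\Sigma^{-1/2}$. On layer $m$, the matrix $\Gamma$ is a scalar $\gamma_m$ with
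$$\gamma_m^2\le\frac{4w_m^2}{\sigma_m^2d_m}.\tag{11}$$
It remains to bound $\sum_k\mathbb E\langle\mathsf Tu,\Gamma W_k\rangle$.

**Step 4: leaving out one node.** Define $u_{-k}$ like $u$, omitting the queries of node $k$. By (7),
$$\mathbb E\langle\mathsf Tu_{-k},\Gamma(W_k-\bar W_k)\rangle=0 .$$
Let $P_k$ be the sum of $q_i$ over the queries of node $k$. Then
$$u-u_{-k}=\sum_{i\text{ of node }k}q_ic_i\hat x_i-P_ku_{-k},$$
so $\sum_k\|u-u_{-k}\|\le2P\rho$. Cauchy–Schwarz and conditional Jensen now give
$$\sum_k\mathbb E\langle\mathsf Tu,\Gamma W_k\rangle\le\sqrt a\,\Big[\Big(\mathbb E\Big\|\Gamma\sum_k\bar W_k\Big\|^2\Big)^{1/2}+4\Big(\mathbb E\max_k\|\Gamma W_k\|^2\Big)^{1/2}\Big].\tag{12}$$
The first term measures what the board reveals. The second measures what a single node knows privately.

For both terms we use the following fact. If $\mathbb E\exp\Xi\le\exp t$ with $t\ge0$, then
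$$\mathbb E[Q\,\Xi]\le(t+d_{\min}+1)\,\mathbb EQ.\tag{13}$$
Indeed, $\Xi\le t+d_{\min}+\exp(\Xi-t-d_{\min})$, and $Q\le\exp(d_{\min})\,\mathbb EQ$.

**Step 5: private information.** Let $Y=\langle y,W_k^{(m)}\rangle$ for a fixed unit vector $y$. The Gaussian exponential martingale gives $\mathbb E\exp(tY-t^2Q/2)\le1$ for every real $t$. Put $Q_0=196\tau\exp(-d_{\min})\le Q$ and average over $t\sim\mathcal N(0,1/Q_0)$:
$$\mathbb E\Big[\sqrt{\tfrac{Q_0}{Q_0+Q}}\ \exp\tfrac{Y^2}{2(Q_0+Q)}\Big]\le1 .$$
It follows that $\mathbb E\exp(Y^2/(4Q))\le\exp(d_{\min})$.

Let $\Xi$ be the maximum of $Y^2/(4Q)$ over all nodes and over a $1/2$-net of the unit sphere with at most $5^{d_m}$ points. Since $\log K\le d_{\min}$, we have $\mathbb E\exp\Xi\le\exp(4d_m)$. Also $\max_k\|W_k^{(m)}\|^2\le16Q\,\Xi$. By (13), (11) and Lemma 3.1(b) with $K_m=1$,
$$\mathbb E\max_k\|\Gamma W_k\|^2\lesssim\sum_m\frac{w_m^2}{\sigma_m^2}\,\mathbb EQ\le g_1\mathbb EQ .$$
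For type R, the last inequality holds by the definition of $g_1$.

**Step 6: public information.** For $k\ne k'$, property (7) and martingale orthogonality give
$$\mathbb E\langle\Gamma\bar W_k,\Gamma\bar W_{k'}\rangle=\mathbb E\langle\Gamma W_k,\Gamma W_{k'}\rangle=0 .$$
Hence
$$\mathbb E\Big\|\Gamma\sum_k\bar W_k\Big\|^2=\sum_m\gamma_m^2I_m,\qquad I_m:=\sum_k\mathbb E\|\bar W_k^{(m)}\|^2\le Kd_m\mathbb EQ.\tag{14}$$

For type R, this is at most $4g_l\mathbb EQ$ when $l\ge2$. When $l=1$ it is zero, since $\Pi$ is fixed before the noise of epoch $e$ is drawn.

For type B, let $\Pi'$ be the board at the end of epoch $e'-1$, and put $\omega(\pi)=\mathbb P(\Pi=\pi\mid V,\Pi')$. For fixed vectors $y_k$,
$$\mathbb E\Big[\exp\sum_k\Big(\langle y_k,W_k\rangle-\tfrac Q2\|y_k\|^2\Big)\ \Big|\ V,\Pi'\Big]\le1 .$$
Fix $V$ and $\pi$, restrict this expectation to $\{\Pi=\pi\}$, and apply Jensen's inequality. Choose $y_k$ to be the value of $\bar W_k/\mathbb E[Q\mid V,\Pi]$ on that event. This yields
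$$\sum_k\|\bar W_k\|^2\le2\,\mathbb E[Q\mid V,\Pi]\,\log\frac1{\omega(\Pi)} .$$
The board $\Pi'$ has at most $2^{l\beta}$ continuations, so $\mathbb E[1/\omega(\Pi)]\le2^{l\beta}$. By (13) and $\beta\ge d_{\min}$,
$$\sum_mI_m\le6l\beta\,\mathbb EQ .$$
Together with (14), this shows that
$$K_m=\max\Big\{1,\ \frac{I_m}{6l\,d_m\mathbb EQ}\Big\}$$
is feasible in (1). By (11) and Lemma 3.1(b),
$$\sum_m\gamma_m^2I_m\le24\,l\,\mathbb EQ\sum_m\frac{w_m^2K_m}{\sigma_m^2}\le24\,g_l\,\mathbb EQ .$$
Substituting Steps 5 and 6 into (12) proves (10). ∎

### B.3 Solving the Recursion

**Proposition B.3.** Let $0<\zeta\le1/2$ satisfy $\zeta^{-H}\le2^{n/2}$. If $\sum_{l\ge1}\zeta^{l-1}\sqrt{\tau g_l}\le c$, then the protocol advances with probability at most $1/10$.

*Proof.* Let $\Psi_j=\sum_{e=1}^H\zeta^e\psi_j(e)\le1$. For small enough $c$, Lemma B.2 gives
$$\Psi_j\le2^{-n}+\tfrac15\big(\Psi_{j-1}+\Psi_j+2^{-n}\big).$$
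By induction, $\Psi_j\le4^{1-j}+2\cdot2^{-n}$. For $j>n/2$ we get $\psi_j(H)\le\zeta^{-H}\Psi_j\le3\cdot2^{-n/2}$. By Markov's inequality, the probability of advancing is at most $9n\,2^{-n}/\delta^2\le1/10$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Let $n$ be the largest even integer with $n+25\le N/1400$, so that $n\asymp N$. Set
$$r_0=\frac D{\sqrt{n+25}},\qquad\nu=\frac{Lr_0}{14},\qquad H=\frac n2,\qquad\beta=\max\Big\{d_{\min},\Big\lceil\frac{40B}H\Big\rceil\Big\}.$$
Draw $V$ with the weights of Lemma 3.1(b) for this $\beta$. Use the operator $x\mapsto\nu A_V(x/r_0)$ with Gaussian noise. It satisfies Assumption 2.1 by Lemma A.1.

After rescaling, we are in the setting of Appendix B with noise levels $\sigma_m/\nu$, where $\nu^2\asymp L\varepsilon$. Gaps are divided by $\nu r_0\ge100\varepsilon$.

Treat the output as a query in step $T+1$. By Markov's inequality and Lemma A.2, the protocol advances with probability at least $0.9$. Abort it if it tries to write more than $10B$ bits; the probability remains at least $0.8$. Fix its randomness so that this is still true. Lemma B.1 then gives $T+1>n/2$, so $T\gtrsim N$.

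Put $\tau=\lceil4(T+1)/H\rceil\lesssim T/n$, and simulate the protocol in epochs. An epoch runs until $\tau$ steps have been executed or a $(\beta+1)$-st bit is requested. It is then padded to $\tau$ steps with ignored queries at $0$, and any interrupted phase resumes in the next epoch. Every epoch but the last executes $\tau$ original steps or writes $\beta$ bits. The number of epochs is thus at most
$$\frac{T+1}\tau+\frac{10B}\beta+1\le H .$$
After padding to $H$ epochs we have a protocol of type B. Conditions (5) and (6) follow from (Dim), because $J\lesssim KT$ and $\beta\ge B/N$.

Apply Proposition B.3 with $\zeta=1/2$. Its conclusion fails, so $\tau\gtrsim\sigma_\star^2(\beta)/\nu^2$. Hence
$$T\gtrsim n\tau\gtrsim\frac{D^2\sigma_\star^2(\beta)}{\varepsilon^2}\gtrsim\frac{D^2\sigma_\star^2(B/N)}{\varepsilon^2}.$$
The last step uses Lemma 3.1(a) and $\beta\lesssim\max\{B/N,d_{\min}\}$. ∎

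### C.2 Proof of the Lower Bound in Theorem 6.1

Let $n$ be the largest even integer at most $\kappa/60$. The operator $\tilde A_V(x)=A_V(x)+x/(4n)$ is $15$-Lipschitz and $1/(4n)$-strongly monotone. Its oracle can be simulated from that of $A_V$.

Let $x^\circ$ be its zero. Monotonicity of $A_V$ at $x^\circ$ and $V\mathbf 1$ gives $\|x^\circ\|\le\sqrt n$. For $\|u\|^2\le n+25$,
$$\langle A_V(u),x^\circ-u\rangle\le\frac{\langle x^\circ,u-x^\circ\rangle}{4n}\le\frac{n+25}{16n}\le\frac1{10}.$$
By Lemma A.2, $z_j(x^\circ)\ge1/4$ for all $j$. If $\|x-x^\circ\|^2\le n/128$, then $\|x\|\le2\sqrt n$ and some $j>n/2$ has $z_j(x)\ge1/8$. For this $j$ we get $\rho_j(x)\ge1/(16\sqrt n)\ge\delta$.

Use the instance $x\mapsto\nu\tilde A_V(x/r_0)$ with $r_0^2=1280\varepsilon/n$ and $\nu=Lr_0/15$. It is $L$-Lipschitz and $\mu$-strongly monotone, and its zero has squared norm at most $1280\varepsilon\le D^2$. By Markov's inequality, the protocol advances with probability at least $0.9$. The rest of Appendix C.1 applies with $N$ replaced by $\kappa$ and $\nu^2\asymp L\mu\varepsilon$. ∎

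### C.3 Proof of Theorem 6.2

Use the instance and scaling of Appendix C.1 with $w_1=1$, without truncating the communication. As before, $T+1>n/2$. Put $\zeta=1/(2\sqrt K)$ and $H=\lfloor n/\log_2(4K)\rfloor\ge4$. Then $\zeta^{-H}\le2^{n/2}$.

If $R>H/4$, the first alternative holds. Otherwise put $\tau=\lceil4(T+1)/H\rceil\lesssim T/H$. End each epoch after $\tau$ steps or just before the next nonempty phase, and pad it as before. There are at most $(T+1)/\tau+R+1\le H$ epochs, so we obtain a protocol of type R. It satisfies (5) and (6), and
$$\sum_{l\ge1}\zeta^{l-1}\sqrt{\tau g_l}\le\frac{2\nu\sqrt\tau}\sigma .$$
Proposition B.3 forces $\tau\gtrsim\sigma^2/\nu^2$. Hence $T\gtrsim H\sigma^2/(L\varepsilon)$, which is the second alternative. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 5.2

**Variance.** The error $\xi_s=\hat g_s-A(X_{s+1/2})$ is conditionally centered, and
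$$\mathbb E\|\xi_s\|^2\le\sum_m\frac{\sigma_m^2/\tau+d_m\Delta_m^2/4}{K_m}\le\frac{5\sigma_\star^2(\beta)}{4\tau}+\frac{\nu^2}4\le\nu^2 .$$

**Energy inequality.** Expanding $\|X_{s+1}-u\|^2$ and summing over $s$ gives, for every $u$,
$$2\gamma\sum_s\langle\hat g_s,X_{s+1/2}-u\rangle\le\|X_1-u\|^2+\gamma^2\mathcal E,\qquad\mathcal E=\sum_s\big(\|\hat g_s-\hat g_{s-1}\|^2-\|\hat g_{s-1}\|^2\big).\tag{15}$$
We have $\mathbb E\|\hat g_1\|^2\le L^2D^2+\nu^2$. For $s\ge2$, the identity $X_{s+1/2}-X_{s-1/2}=-\gamma(2\hat g_{s-1}-\hat g_{s-2})$ gives
$$\mathbb E\|\hat g_s-\hat g_{s-1}\|^2\le\tfrac13\mathbb E\|\hat g_{s-1}\|^2+\tfrac16\mathbb E\|\hat g_{s-2}\|^2+4\nu^2 .$$
With $\mathcal G=\sum_{s<R}\mathbb E\|\hat g_s\|^2$, it follows that
$$\mathbb E\mathcal E\le L^2D^2+4R\nu^2-\mathcal G/2 .$$

**Gap.** By monotonicity, (15) and $\mathbb E\|\sum_s\xi_s\|\le\nu\sqrt R$,
$$R\,\mathbb E\operatorname{Gap}(\bar X)\le\frac{D^2}{2\gamma}+\frac\gamma2\big(L^2D^2+4R\nu^2\big)+D\nu\sqrt R\le4LD^2+\frac{R\nu^2}L\le R\varepsilon .$$
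The number of steps is $R\tau$, which satisfies the stated bound.

**Code length.** At $u=x^\star$, the left side of (15) has nonnegative expectation. Hence $\mathcal G\lesssim L^2D^2+R\nu^2\lesssim R\nu^2$. We have $\mathbb E\|A(X_{s+1/2})\|^2\le\mathbb E\|\hat g_s\|^2$ for $s<R$, and Lipschitz continuity handles $s=R$. So
$$\sum_{s\le R}\mathbb E\|A(X_{s+1/2})\|^2\lesssim R\nu^2.\tag{16}$$
A coordinate of value $t$ costs $2+|t|/\Delta_m$ bits in expectation. One report of layer $m$ therefore costs at most
$$3d_m+\frac{\sqrt{d_m\Phi}}{\nu K_m}\,\mathbb E\|A(X_{s+1/2})^{(m)}\| .$$
Summing over reports, round $s$ costs at most $3\Phi+\sqrt{d\Phi}\ \mathbb E\|A(X_{s+1/2})\|/\nu$. By (16) and $d\le\Phi$, the total is $O(R\Phi)=O(N(d+\beta))$. ∎

### D.2 Proof of Corollary 5.3

For $M=1$, the quantity in Theorem 5.1 is
$$N+\frac{D^2\sigma_\star^2(B/N)}{\varepsilon^2}\ \asymp\ \frac{LD^2}\varepsilon+\frac{\sigma^2D^2}{K\varepsilon^2}+\min\Big\{\frac{\sigma^2D^2}{\varepsilon^2},\ \frac{LD^4\sigma^2d}{B\varepsilon^3}\Big\}.$$
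This many steps, up to a constant factor, also suffice. If $B\ge CNd$, use Theorem 5.2 with $\beta=cB/N$. Otherwise $\sigma_\star^2(B/N)\asymp\sigma^2$, and node 1 runs Algorithm 1 alone without writing anything. If $N<1$, the output $0$ already has accuracy $\varepsilon$.

The displayed expression is of order $T$ at $\varepsilon=\varepsilon_0$, and each term decreases at least as fast as $1/\varepsilon$. So accuracy $C\varepsilon_0$ is achievable, and by Theorem 5.1 accuracy $c\varepsilon_0$ is not. ∎

### D.3 Proof of the Upper Bound in Theorem 6.1

Start Algorithm 1 from a public point with $\mathbb E\|X_1-x^\star\|^2\le4\varepsilon'$. Take $R=\lceil32\kappa\rceil$ and $\nu^2=L\mu\varepsilon'/2$. Strong monotonicity and (15) at $u=x^\star$ give
$$\mu R\,\mathbb E\|\bar X-x^\star\|^2\le16L\varepsilon'+\frac{R\nu^2}L\le\mu R\,\varepsilon' .$$
The code-length argument is unchanged, since $L^2\varepsilon'\lesssim R\nu^2$.

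Run this with $\varepsilon'=4^i\varepsilon$ and budget $2^{-i}\beta$, for $i=\lceil\log_4(D^2/\varepsilon)\rceil-1,\dots,0$. Each run starts from the previous output. By Lemma 3.1(a), $\sigma_\star^2(2^{-i}\beta)\lesssim2^i\sigma_\star^2(\beta)$. Run $i$ therefore takes $O\big(\kappa+2^{-i}\sigma_\star^2(\beta)/(\mu^2\varepsilon)\big)$ steps and $O\big(\kappa(d+2^{-i}\beta)\big)$ bits. Summing over $i$ completes the proof. ∎
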